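\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\ystar}{y^\star}

\begin{document}
\title{How Far Can Online Boosting Improve\\ the Regret of Its Base Learner?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online gradient boosting enlarges the comparator class and the loss class of a base learner, but inherits its regret $R(T)$. We determine how far this term can be reduced for real-valued predictions. The answer is the envelope $\min_k R(k)\max\{T/k,\sqrt{T/k}\}$, and a simple algorithm attains it. Our main result is that no booster making $Q$ calls beats the envelope by more than a constant factor. This holds even if the base class consists of only $\exp(O(\log^2 T\log Q))$ binary functions, the base learner is deterministic and proper, and the booster also has an exact empirical risk minimization (ERM) oracle. Thus regret $T^\rho$, for any $\rho\in(1/2,1)$, cannot be boosted efficiently on classes whose minimax regret is $\tilde O(\sqrt T)$. The same construction shows that the $\sqrt{TR(T)}$ bound of Beygelzimer, Hazan, Kale and Luo for greedy base learners is optimal. It also shows that an ERM oracle and a mistake-bounded learner together do not yield efficient agnostic online learning.
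\end{abstract}

\section{Introduction}

In the batch setting, boosting improves rates. A PAC learner whose sample size is any polynomial in the inverse error can be turned into one for which this dependence is nearly linear~\cite{Schapire90,Freund95}.

Beygelzimer, Hazan, Kale and Luo~\cite{BHKL} developed boosting for online regression. They start from a base learner $\A$ with regret $R(T)$ against a class $\F$ under linear losses. With $N$ copies of $\A$ they obtain regret $O(T/N+R(T))$ against the convex hull of $\F$ under smooth convex losses, and a related bound against its span. They prove that the term $T/N$ is necessary. They remark that the term $R(T)$ cannot be improved without further assumptions, because the booster would otherwise be a better learner for $\F$ than $\A$ is.

That remark settles the matter when $\A$ is minimax optimal. It leaves open the case of a base learner that is much worse than its class permits. Suppose that $\F$ is a small class of binary functions, so that regret $\tilde O(\sqrt T)$ is possible in principle, and that our only efficient learner has regret $T^{0.9}$. Can boosting close the gap? The same question arises within \cite{BHKL}. For base learners that greedily fit the actual loss, the bound proved there is $\sqrt{TR(T)}$, which turns $\sqrt T$ into $T^{3/4}$.

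We answer both questions. We first give an algorithm that replaces $R(T)$ by $R(k)\sqrt{T/k}$, for any $k\ge T$, using a number of calls polynomial in $k$. So the dependence on $R$ can sometimes be improved with no assumption on the class. For example, regret $A\sqrt T+S$ becomes $O(A\sqrt T)$, however large $S$ is. For $k\le T$, restarting gives $R(k)T/k$.

Our main result is that these two operations are all that an efficient booster can do. For unrestricted classes such a statement is easy, since the class can be made hard to learn. We prove it in a setting that is very favorable to the booster: the class is small and binary, the base learner is deterministic and proper, and the offline problem is solved exactly by an oracle. The construction also proves the optimality of the bound for greedy fitting, including its dependence on the step size.

\subsection{Related Work}

Later work on online boosting treats stochastic streams~\cite{Hu17}, weak learners with a multiplicative edge~\cite{BCHM20,HazanSingh21}, and probabilistic forecasting with a single linear learner~\cite{NoarovRoth26}. These reductions take the regret rate of the base learner as given. The sample complexity lower bound of Beygelzimer, Kale and Luo~\cite{BKL15} uses weak learners that withhold information during an initial period. It does not address boosters that replay data or have an ERM oracle. Uncooperative weak learners appear in other black-box lower bounds as well~\cite{Massart21,KarbasiLarsen}. Like Karbasi and Larsen~\cite{KarbasiLarsen}, we use many random hypotheses to answer queries without revealing useful ones.

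The closest result is that of Hazan and Koren~\cite{HazanKoren}, who show that online learning from an ERM oracle takes time $\tilde\Omega(\sqrt{|\F|})$. Attias, Hanneke and Ramaswami~\cite{AHR26} study trade-offs between regret and the number of offline queries. In the construction of \cite{HazanKoren}, as in Blum's separation of PAC and mistake-bound learning~\cite{Blum94}, the offline solution is correct on the past and useless on the future. We borrow this idea, but those constructions do not survive the addition of an online learner. The offline solution supplies the target's labels on the past, and a mistake-bounded learner run on those labels predicts the next one. We therefore have to hide the target's \emph{past} values as well, from an algorithm that can optimize exactly over the past. The new ingredient is a dyadic hierarchy of random lists that achieves this with a small class. We know of no earlier lower bound of this kind against both oracles together.

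With exponentially many calls the picture changes: Ben-David, P\'al and Shalev-Shwartz~\cite{BPS09} turn a mistake bound $m$ into regret $O(\sqrt{mT\log T})$ using $T^{O(m)}$ experts. Our algorithm is a constructive form of an argument used for \emph{lower} bounds in \cite{BPS09,RST15}, in which each example is repeated with random signs and the majority sign is followed.

\section{Setup}

We use the model of \cite{BHKL} with one-dimensional predictions. Functions in $\F$ map a domain $\X$ to $[-1,1]$, and all predictions lie in $[-1,1]$. The class is \emph{binary} if its functions take values in $\{\pm1\}$. We write $\CH(\cdot)$ for the convex hull and $[n]$ for $\{1,\dots,n\}$. For $W\ge1$, the functions in $W\cdot\CH(\F)$ belong to the span of $\F$ and have $1$-norm at most $W$.

\paragraph{Base learners.}
In each \emph{step}, a base learner $\A$ receives $x_j\in\X$, predicts $a_j$, and receives a linear loss $a\mapsto g_ja$ with $|g_j|\le1$. It has regret $R$, a non-decreasing function, if for every $k$ and every sequence $(x_j,g_j)_{j\le k}$,
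\[
\E\sum_{j=1}^k g_ja_j\ \le\ \inf_{f\in\F}\sum_{j=1}^k g_jf(x_j)+R(k).
\]
By linearity the same bound holds against $\CH(\F)$. A learner is \emph{proper} if, before seeing $x_j$, it commits to a distribution over $\F$, its \emph{hypothesis}, and then predicts the mean of $f(x_j)$ under that distribution.

\paragraph{Boosters.}
In each \emph{round} $t=1,\dots,T$, a booster receives $x_t$, predicts $y_t$, and receives a convex loss $\ell_t$. The sequence $(x_t,\ell_t)$ is fixed in advance. The booster learns about $\F$ only through \emph{calls}, where a call is one step of one copy of $\A$. It may start new copies at any time, pass them stored or invented examples, and supply the loss of a step later than its example. It may be randomized, and its other computation is unrestricted. We write $Q$ for the total number of calls, so $N$ calls per round give $Q=NT$.

\paragraph{Extended access.}
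Our lower bounds give the booster more. It may query an \emph{ERM oracle}, which takes $n\ge1$ pairs $(x_j,g_j)\in\X\times\R$ and returns an exact minimizer of $\sum_j g_jf(x_j)$ over $\F$. Such a query counts as $n$ calls. At one call each, the booster may also sample a function from any hypothesis that a copy has formed, or evaluate such a hypothesis, a sampled function, or an output of the oracle at any point. Functions are accessible only through evaluation.

\section{Upper and Lower Bounds}

For $K\ge1$, define the \emph{envelope} of $R$ by
\[
\bar R_K(T)\ :=\ \min_{1\le k\le K}\ R(k)\,\max\Big\{\frac Tk,\ \sqrt{\frac Tk}\Big\}.
\]
Algorithm~\ref{alg:burst} attains it. The algorithm replaces each round by a burst of $c$ steps on the same example, with random signs as losses. The gradient influences only the majority of these signs. As a result, one round has the effect of about $\sqrt c$ steps on every comparator, while the expected loss of the base learner stays linear in the gradient. The algorithm predicts with an estimate of the slope of that linear function.

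\begin{algorithm}[h]
\caption{Online boosting with random bursts}
\label{alg:burst}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, integer $k\ge1$.
\STATE Let $b=\min\{k,T\}$, let $c$ be the largest odd integer at most $k/b$, and let $\mu=\E|\sigma_1+\dots+\sigma_c|$ for uniform $\sigma\in\{\pm1\}^c$. Write $\maj(\sigma)$ for the sign of $\sigma_1+\dots+\sigma_c$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE If $b$ divides $t-1$, set $U$ to the empty sequence. Receive $x_t$.
\FOR{$3T^2$ independent trials}
\STATE Draw a uniform $\sigma$. Run a new copy of $\A$ on $U$ followed by $(x_t,\sigma_1),\dots,(x_t,\sigma_c)$.
\STATE Record $\frac1\mu\maj(\sigma)\sum_{j=1}^c\sigma_ja_j$, where $a_1,\dots,a_c$ are its last $c$ predictions.
\ENDFOR
\STATE Let $\hat z_t$ be the average record. Predict its projection $y_t$ onto $[-1,1]$.
\STATE Receive $\ell_t$ and take a subgradient $g_t\in[-1,1]$ at $y_t$. If $g_t(\hat z_t-y_t)<0$, reset $g_t=0$.
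\STATE Draw $\sigma^t$ with $\Pr[\sigma^t=\sigma]=2^{-c}(1+g_t\maj(\sigma))$. Append $(x_t,\sigma^t_1),\dots,(x_t,\sigma^t_c)$ to $U$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\A$ have regret $R$, and let the losses be convex and $1$-Lipschitz on $[-1,1]$. For every $K\ge1$ there is a $k\le K$ for which Algorithm~\ref{alg:burst} makes at most $3T^2K$ calls per round and has expected regret at most $3\bar R_K(T)+1$ against $\CH(\F)$.
\end{theorem}

For the squared loss $\frac12(y-\ystar)^2$ with $|\ystar|\le1$, this gives regret $O(W(\bar R_K(T)+1))$ against $W\cdot\CH(\F)$. To see this, extend the loss linearly outside $[-1,1]$ to a $2$-Lipschitz function $\tilde\ell$, run the algorithm on $a\mapsto\tilde\ell(Wa)/(2W)$, and clip $W$ times its prediction.

Our main theorem is the matching lower bound. From now on $Q\ge T\ge2$, and
\[
\Lambda\ :=\ 90\,\log_2^2(2T)\,\ln Q .
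\]

\begin{theorem}\label{thm:lower}
Let $W\in[1,T]$, and let $R$ be any non-decreasing function with $R(k)\ge\min\{2k,\,80\sqrt{\Lambda k}\}$ for all $k$. For every booster that makes at most $Q$ calls with extended access, there are
\begin{itemize}[nosep]
\item a binary class $\F$ on $\X=[(QT)^4]$ with $\ln|\F|\le\Lambda$, together with an ERM oracle,
\item a deterministic proper base learner for $\F$ with regret $R$, and
\item a sequence of $T$ examples with labels in $\{\pm1\}$,
\end{itemize}
such that the booster's expected regret under the squared loss against $W\cdot\CH(\F)$ is at least
\[
\tfrac1{200}\min\{T,\ W\bar R_Q(T)\}-1 .
\]
\end{theorem}

The two theorems agree up to a constant factor in the regret and a factor $3T^3$ in the number of calls.\footnote{In \cite{BHKL} the class is symmetric and contains zero. Our lower bounds hold for $\F\cup-\F\cup\{0\}$ with different constants. One aggregates the learner of Section~\ref{sec:learner}, its mirror image and the zero function by Lemma~\ref{lem:hedge}. Every call for the larger class can then be simulated by $O(1)$ calls for $\F$.} The assumption on $R$ says only that the base learner is no better than the standard guarantee of Hedge on $e^\Lambda$ experts, up to a constant.

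\subsection{The envelope for several regret bounds}

\begin{enumerate}
\item \emph{Lower-order terms can be removed.} If $R(k)=A\sqrt k+Sk^\gamma$ with $\gamma<1/2$, then $\bar R_K(T)\le2A\sqrt T$ once $K\ge\max\{T,(S/A)^{2/(1-2\gamma)}\}$.
\item \emph{Exponents cannot be improved.} If $R(k)=Ak^\rho$ with $\rho\in[1/2,1]$, then $\bar R_Q(T)=R(T)$. Take $\rho\in(1/2,1)$, $A=80\sqrt\Lambda$ and $Q=\lceil T^{\log_2 T}\rceil$. The class in Theorem~\ref{thm:lower} then has minimax regret $\tilde O(\sqrt T)$, its base learner has regret $\tilde O(T^\rho)$, and the booster has regret $\Omega(T^\rho)$.
\item \emph{Leading factors cannot be improved.} The case $\rho=1/2$ shows that regret $A\sqrt T$ with $\sqrt\Lambda\ll A\le\sqrt T$ cannot be brought down to the minimax level $O(\sqrt{\Lambda T})$.
\end{enumerate}

\section{Analysis}

We prove Theorem~\ref{thm:upper} first, since it is short. The rest of the section proves Theorem~\ref{thm:lower}.

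\subsection{Attaining the envelope}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k$ attain the minimum defining $\bar R_K(T)$. Each trial takes at most $cb\le k$ calls. By H\"older's inequality and $\E(\sum_j\sigma_j)^4\le3c^2$, we have $\mu\ge\sqrt{c/3}$.

Let $\bar\A$ be the deterministic learner that outputs the expected prediction of a new copy of $\A$ on the same input sequence. It has regret $R$ on every sequence. Let $\Gamma_t(\sigma)$ be the loss of $\bar\A$ on the burst $(x_t,\sigma_1),\dots,(x_t,\sigma_c)$ when this burst follows the sequence $U$ of round $t$. For uniform $\sigma$, each prediction is independent of the sign that multiplies it, so $\E_\sigma\Gamma_t(\sigma)=0$. Define
\[
z_t\ :=\ \tfrac1\mu\,\E_\sigma[\maj(\sigma)\Gamma_t(\sigma)].
\]
Each record has mean $z_t$. Its second moment is at most $c/\mu^2\le3$, because the terms $\sigma_ja_j$ are martingale differences. Hence $\E|\hat z_t-z_t|\le1/T$.

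Fix $f\in\CH(\F)$. Conditioned on everything before line 10 of round $t$, we have $\E\,\Gamma_t(\sigma^t)=\mu g_tz_t$ and $\E\sum_j\sigma^t_jf(x_t)=\mu g_tf(x_t)$. We apply the regret bound of $\bar\A$ to the final sequence $U$ of each block of $b$ rounds, and take expectations:
\[
\E\sum_{t=1}^Tg_t(z_t-f(x_t))\ \le\ \Big\lceil\frac Tb\Big\rceil\frac{R(k)}{\mu}\ \le\ 3\bar R_K(T).
\]
For the last step, if $k\le T$ then $\mu=1$ and $\lceil T/b\rceil\le2T/k$. If $k>T$ then $b=T$ and $c\ge k/(3T)$.

Finally, $\ell_t(y_t)-\ell_t(f(x_t))\le g_t(\hat z_t-f(x_t))$, as in the constraint reduction of \cite{CutkoskyOrabona}. Indeed, if $g_t$ was not reset, this follows from convexity and $g_t(\hat z_t-y_t)\ge0$. If it was reset, then $y_t$ is an endpoint that minimizes $\ell_t$ on $[-1,1]$, so the left side is at most $0$. Summing over $t$ and replacing $\hat z_t$ by $z_t$ costs at most $1$ in expectation.
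\end{proof}

\subsection{The hard class}\label{sec:class}

The labels will be fair coin flips. Every dyadic interval of time gets a list of random sign patterns with correlation $\epsilon$ to the labels, and shorter intervals get much longer lists. A function in the class strings together patterns along a prefix of time.

In round $t$, only the lists of intervals containing $t$ say anything about the current label. The elapsed part of such an interval is tiled by shorter intervals that have already ended. Their longer lists almost always contain a better answer to the booster's query. The ERM oracle and the base learner can therefore answer from expired lists. Each function uses only $O(\log T)$ lists, which keeps the class small.

Fix $\epsilon\in(0,1/2]$. Let $M=(QT)^4$, $\X=[M]$ and $L=\lfloor\log_2T\rfloor$. By an \emph{interval} we mean a set $I=\{i2^j+1,\dots,(i+1)2^j\}$ contained in $[T-1]$. There are at most $2T$ intervals. For an interval of length $2^j$, put
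\[
n_I=M^{2(L-j)+1},\qquad \kappa_I=Mn_I .
\]
Thus $n_J\ge M\kappa_I$ whenever $J\subsetneq I$. For $t\in[T]$, let $\D_t$ be the partition of $[t-1]$ into intervals of strictly decreasing lengths given by the binary expansion of $t-1$. We will use the following property:
\begin{equation}\label{eq:dyadic}
\parbox{0.85\textwidth}{If $\tau<t$ and $\tau\in I\in\D_t$, then $\D_\tau$ consists of the members of $\D_t$ to the left of $I$ and some proper subintervals of $I$.}
\end{equation}

A random \emph{instance} is drawn as follows. The examples $x_1,\dots,x_T$ are uniformly random distinct points of $\X$. The labels $\ystar_1,\dots,\ystar_T$ are independent uniform signs. Let $P_I$ be the product distribution on $\{\pm1\}^I$ whose coordinate $s$ has mean $\epsilon\ystar_s$. Given the labels, each interval $I$ independently receives a list $H_I$ of $n_I$ independent samples from $P_I$.

We call $s$ the \emph{index} of $x_s$, and we call all other points of $\X$ \emph{dummies}. All our functions equal $1$ on dummies, so we identify them with vectors indexed by $[T]$. Define
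\[
\F_t=\big\{f\in\{\pm1\}^T:\ f|_I\in H_I\text{ for all }I\in\D_t,\ \ f(t+1)=\dots=f(T)\big\},\qquad \F=\bigcup_{t=1}^T\F_t .
\]
The value $f(t)$ is unconstrained in $\F_t$. The ERM oracle returns a minimizer from $\F_t$ with $t$ as small as possible, breaking further ties lexicographically. With $\Lambda_0:=(L+1)^2\ln M\le\Lambda/11$, we have
\begin{equation}\label{eq:sizes}
\sum_{I\in\D_t}\ln n_I\le\Lambda_0,\qquad \sum_{I\in\D_t}\ln\kappa_I\le\tfrac32\Lambda_0,\qquad \ln|\F|\le\ln(4T)+\Lambda_0\le\Lambda .
\end{equation}

Let $\K_I$ be the set of distributions $\nu$ on $\{\pm1\}^I$ with $\nu\le\kappa_IP_I$ pointwise, and write $\bar\nu$ for the mean of $\nu$. These distributions will stand in for $H_I$. We say that a vector $G\in\R^I$ \emph{exposes} $I$ if
\[
\min_{h\in H_I}G\cdot h\ <\ \min_{\nu\in\K_I}G\cdot\bar\nu .
\]
A list $H_J$ is \emph{good} if it meets every open or closed halfspace of $P_J$-measure at least $\sqrt M/n_J$; that is, it is a net in the sense of \cite{HausslerWelzl}. An instance is good if all its lists are good.

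\begin{lemma}\label{lem:lists}
Fix the labels.
\begin{enumerate}[label=(\alph*),nosep]
\item The instance is good with probability at least $1-(QT)^{-3}$.
\item A fixed $G\in\R^I$ exposes $I$ with probability at most $1/M$.
\item Let $J\subsetneq I$, and fix a good list $H_J$ and $G\in\R^J$. The probability that some $h\in H_I$ has $G\cdot h|_J<\min_{h'\in H_J}G\cdot h'$ is at most $M^{-3/2}$.
\item If $J\subsetneq I$, $H_J$ is good and $\nu\in\K_I$, then $\bar\nu|_J$ is within $1/Q$ of $\CH(H_J)$ in the sup norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Halfspaces in $\R^J$ have VC dimension $|J|+1\le T$. By Sauer's lemma they cut out at most $(2^{|J|}+1)^{T}\le2^{T^2}$ subsets of the cube. A subset of measure at least $\sqrt M/n_J$ is missed with probability at most $e^{-\sqrt M}$. With $u=QT\ge4$, the total failure probability is at most $2T\,2^{T^2}e^{-u^2}\le u2^ue^{-u^2}\le u^{-3}$.

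(b) Let $v=\min_{\nu\in\K_I}G\cdot\bar\nu$ and $E=\{h:G\cdot h<v\}$. If $P_I(E)\ge1/\kappa_I$, then $P_I$ conditioned on $E$ lies in $\K_I$ and has value below $v$, which is impossible. So $H_I$ meets $E$ with probability at most $n_I/\kappa_I=1/M$.

(c) The inequality defines a halfspace that $H_J$ misses, so its $P_J$-measure is below $\sqrt M/n_J$. The marginal of $P_I$ on $J$ is $P_J$. A union bound gives $n_I\sqrt M/n_J\le M^{-3/2}$.

(d) Otherwise, by separation, there is $G\in\R^J$ with $\|G\|_1=1$ such that $H_J$ misses the halfspace $E=\{h:G\cdot h\le G\cdot\bar\nu|_J+1/Q\}$. Markov's inequality for the variable $1+G\cdot h|_J\in[0,2]$ gives $\nu(h|_J\in E)\ge1-\frac2{2+1/Q}\ge\frac1{3Q}$. Hence
\[
P_J(E)\ \ge\ \frac1{3Q\kappa_I}\ \ge\ \frac M{3Qn_J}\ \ge\ \frac{\sqrt M}{n_J},
\]
which contradicts the goodness of $H_J$.
\end{proof}

\subsection{The base learner}\label{sec:learner}

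We build one learner $\B$ for exp-concave losses and derive all our base learners from it. Call $\lambda:[-1,1]\to\R$ \emph{admissible} if it is $\frac12$-Lipschitz and $e^{-\lambda}$ is concave.

The components of $\B$ are instances of exponential weights with capping~\cite{HerbsterWarmuth,WarmuthKuzmin}. Let $P$ be a prior of full support on a finite set of experts, and let $\kappa\in(1,\infty]$. In step $j$, expert $e$ predicts $a_j(e)\in[-1,1]$. The algorithm $\mathrm{EW}(P,\kappa)$ maintains a distribution $\nu_j=\phi_jP$, starting from $\phi_1=1$. It predicts $\E_{\nu_j}a_j$, and sets
\begin{equation}\label{eq:ew}
\phi_{j+1}(e)=\min\big\{\kappa,\ c_j\,\phi_j(e)\exp(-\lambda_j(a_j(e)))\big\},
\end{equation}
where $c_j$ makes $\nu_{j+1}$ a distribution. We include the standard analysis.

\begin{lemma}\label{lem:hedge}
For admissible losses and every distribution $\nu^*\le\kappa P$,
\[
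\sum_j\lambda_j(\E_{\nu_j}a_j)\ \le\ \sum_j-\ln\E_{\nu_j}e^{-\lambda_j(a_j)}\ \le\ \E_{\nu^*}\sum_j\lambda_j(a_j)+\KL(\nu^*\|P).
\]
\end{lemma}

\begin{proof}
The first inequality holds term by term, by Jensen's inequality. Let $\tilde\nu\propto\nu_je^{-\lambda_j(a_j)}$ be the uncapped update. Then
\[
-\ln\E_{\nu_j}e^{-\lambda_j(a_j)}-\E_{\nu^*}\lambda_j(a_j)=\KL(\nu^*\|\nu_j)-\KL(\nu^*\|\tilde\nu).
\]
The function $\ln(\nu_{j+1}/\tilde\nu)$ is a constant minus a non-negative function supported where $\nu_{j+1}=\kappa P\ge\nu^*$. Its mean under $\nu^*$ is therefore at least its mean under $\nu_{j+1}$, which is non-negative. So $\KL(\nu^*\|\nu_{j+1})\le\KL(\nu^*\|\tilde\nu)$, and the sum telescopes.
\end{proof}

\paragraph{State.}
The learner $\B$ knows the instance. It keeps a \emph{frontier} $\tau\in[T]$, initially $1$, which never decreases. An interval $I$ is \emph{unlocked} if $\max I<\tau$, and \emph{locked} otherwise. The learner keeps the vector $G\in\R^T$, where $G_s$ is the sum of $\frac12(\lambda(1)-\lambda(-1))$ over the losses received at index $s$. Up to a constant, $G|_I\cdot h$ is the loss so far of a sign pattern $h$ on $I$. It also runs three kinds of components:
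\begin{itemize}[nosep]
\item for each interval $I$, a copy $\nu_I$ of $\mathrm{EW}(P_I,\kappa_I)$;
\item for each interval $I$, a copy $\pi_I$ of uncapped EW with the uniform prior on the list $H_I$;
\item for each index $s$, a copy $\omega_s$ of uncapped EW with the uniform prior on $\{\pm1\}$.
\end{itemize}
In the first two, the experts are sign patterns $h$, and $h$ predicts $h(s)$ at index $s$.

\paragraph{Updates.}
Steps on dummies change nothing. After a step at index $s$, the learner does the following.
\begin{enumerate}[nosep]
\item If $s\ge\tau$, it updates $\omega_s$. If $s<\tau$, then for each $I\ni s$ it updates $\nu_I$ if $I$ is locked, and $\pi_I$ otherwise.
\item It updates $G$, and \emph{tests} whether $G|_I$ exposes $I$ for each locked $I$.
\item It raises $\tau$ to the largest of $\tau$, $s$, and the numbers $\max I+1$ for the exposed intervals $I$.
\end{enumerate}

\paragraph{Hypothesis.}
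For each of the $4T$ triples $(t,b,b')\in[T]\times\{\pm1\}^2$, the learner forms a vector $p\in[-1,1]^T$. For $s\in I\in\D_t$,
\[
p(s)=\begin{cases}
\bar\pi_I(s)&\text{if $I$ is unlocked,}\\
\bar\nu_I(s)&\text{if $I$ is locked and $s<\tau$,}\\
\bar\omega_s&\text{if $s\ge\tau$.}
\end{cases}
\]
The coordinates $t,\dots,T$ of $p$ are $(b,b',\dots,b')$ if $\tau\ge t$, and are zero if $\tau<t$.

If $\tau\ge t$, then $p\in\CH(\F_t)$. If $\tau<t$, then $p$ vanishes beyond $\tau$, because no index beyond $\tau$ has been visited. In that case the learner \emph{rounds} $p$ to a nearest point of $\CH(\F_\tau)$ in the sup norm. This set is the product of the sets $\CH(H_J)$ for $J\in\D_\tau$, a free coordinate in $[-1,1]$, and a constant tail in $[-1,1]$. By \eqref{eq:dyadic} and Lemma~\ref{lem:lists}(d), rounding moves $p$ by at most $1/Q$ on a good instance.

The hypothesis of $\B$ is the mixture of these $4T$ vectors given by uncapped EW with the uniform prior. Fixed rules select nearest points and express each vector as a distribution on $\F_{\min\{t,\tau\}}$. After $Q$ steps, $\B$ discards its state and runs uncapped EW with the uniform prior on $\F$. A booster with $Q$ calls never sees this last phase.

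\begin{lemma}\label{lem:learner}
The learner $\B$ is deterministic and proper. On a good instance, its regret against $\F$ on every sequence of $k$ examples and admissible losses is at most
\[
r(k):=\Lambda+2\epsilon^2\min\{k,T\}.
\]
Its regret is at most $\Lambda$ if every loss also satisfies
\begin{equation}\label{eq:gap}
\lambda(0)\ \le\ -\ln\tfrac12\big(e^{-\lambda(1)}+e^{-\lambda(-1)}\big)-2\epsilon^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $f\in\F_t$, and let $(t,b,b')$ be a triple that matches $f$ on $t,\dots,T$. We first bound the regret against $f$ of the unrounded vector $p$ of this triple, over the first $Q$ steps. At indices $s\ge t$, it differs from $f$ in at most one step, because any such step makes $\tau\ge t$. That step costs at most $1$.

Now fix $I\in\D_t$ and consider the steps at indices in $I$. Those that begin with $I$ unlocked are handled by $\pi_I$. By Lemma~\ref{lem:hedge} they cost at most $\ln n_I$.

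Call the remaining steps in $I$ locked. Just before the last of them, $G|_I$ did not expose $I$: either $G|_I=0$, or this vector had been tested and $I$ stayed locked. So there is $\nu^*\in\K_I$ whose expected loss on the earlier locked steps is at most that of $f$. On all locked steps, the expected loss of $\nu^*$ then exceeds that of $f$ by at most $1$.

Each locked step is handled by $\nu_I$ or by one of the $\omega_s$, and the component that predicts is updated. Let $S_I$ be the set of $s\in I$ for which $\omega_s$ is used. We apply Lemma~\ref{lem:hedge} to $\nu_I$ with comparator $\nu^*$, which costs $\KL(\nu^*\|P_I)\le\ln\kappa_I$. We apply it to each $\omega_s$ with the marginal of $\nu^*$ at $s$. A sign with mean $v$ has relative entropy at most $v^2$ from the uniform sign, so these components cost at most
\[
\sum_{s\in S_I}\bar\nu^*(s)^2\ \le\ 2\epsilon^2|S_I|+2\sum_{s\in I}(\bar\nu^*(s)-\epsilon\ystar_s)^2\ \le\ 2\epsilon^2|S_I|+4\ln\kappa_I .
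\]
The last step uses Pinsker's inequality in each coordinate. It also uses that the relative entropies of the marginals sum to at most $\KL(\nu^*\|P_I)$, since $P_I$ is a product distribution. In total, $I$ contributes at most $1+\ln n_I+5\ln\kappa_I+2\epsilon^2|S_I|$.

Rounding costs at most $\frac12$ over $Q$ steps, mixing the triples costs $\ln(4T)$, and the last phase costs $\ln|\F|$. By \eqref{eq:sizes}, the regret of $\B$ is at most
\[
2\ln(4T)+L+\tfrac52+\tfrac{19}2\Lambda_0+2\epsilon^2\sum_{I\in\D_t}|S_I|\ \le\ \Lambda+2\epsilon^2\sum_{I\in\D_t}|S_I| .
\]
The sets $S_I$ are disjoint sets of visited indices, so their total size is at most $\min\{k,T\}$. Under \eqref{eq:gap}, the first inequality of Lemma~\ref{lem:hedge} has slack $2\epsilon^2$ in the first step of every $\omega_s$. This cancels the last term.
\end{proof}

\subsection{What the booster can learn}

\begin{lemma}\label{lem:hide}
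Let $1\le W\le\min\{T,1/\epsilon\}$. Consider a booster that makes at most $Q$ calls with extended access, using $\B$ with admissible losses as its base learner. There is a good instance on which its expected regret under the squared loss against $W\cdot\CH(\F)$ is at least $W\epsilon T/2-1$. For the loss $1-\ystar_ty$, there is a good instance on which its expected regret against $\F$ is at least $\epsilon T-1$.
\end{lemma}

\begin{proof}
Let \emph{stage} $t$ be the period after the prediction $y_{t-1}$, up to and including the prediction $y_t$. We compare the real run with a \emph{censored} run on the same random instance and the same coins. In stage $t$ of the censored run:
\begin{itemize}[nosep]
\item every point submitted by the booster, other than $x_1,\dots,x_t$, is treated as a dummy;
\item copies of $\B$ skip the tests of all intervals with $\max I\ge t$;
\item the ERM oracle minimizes over $\F_1\cup\dots\cup\F_t$ only.
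\end{itemize}
We claim that
\begin{equation}\label{eq:local}
\parbox{0.85\textwidth}{through stage $t$, the censored run is determined by the coins, the points $x_1,\dots,x_t$, the labels $\ystar_1,\dots,\ystar_{t-1}$, and the lists $H_I$ with $\max I<t$.}
\end{equation}
These data determine the sets $\F_1,\dots,\F_t\subseteq\{\pm1\}^T$ and the outcomes of the tests that are performed. Every copy has $\tau\le t$, so it uses $\pi_I$ only when $\max I<t$. It remains to consider $\nu_I$, whose prior may involve later labels. This component has been updated only at indices below $\tau$. By induction on \eqref{eq:ew}, its density depends only on those coordinates. Since $P_I$ is a product, its normalizing constants and the means $\bar\nu_I(s)$ for $s<\tau$ involve only labels below $\tau$. No other means of $\nu_I$ are used. This proves \eqref{eq:local}.

The two runs agree unless one of three events occurs in some stage $t$ of the censored run.

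\emph{The booster submits a point $x_s$ with $s>t$.} By \eqref{eq:local}, the later examples are still uniformly distributed. Each call submits at most one point, so this has probability at most $T/(M-T)\le2T/M$ per call.

\emph{A skipped test would have exposed its interval $I$.} By \eqref{eq:local}, given the labels, the run through stage $\max I$ is independent of $H_I$. By Lemma~\ref{lem:lists}(b) and a union bound over intervals, this has probability at most $2T/M$ per call.

\emph{An ERM query has no global minimizer in $\F_1\cup\dots\cup\F_t$.} Up to a constant, the objective of the query is $G\cdot f$ for some $G$ supported on $[t]$. Let $f\in\F_{t'}$ be a global minimizer with $t'>t$, and let $t\in I\in\D_{t'}$. On each $J\in\D_t$ with $J\subsetneq I$, replace $f|_J$ by the best member of $H_J$. Then set all coordinates beyond $t$ to $1$. By \eqref{eq:dyadic} the result lies in $\F_t$, so it is strictly worse than $f$. Hence the event of Lemma~\ref{lem:lists}(c) occurs for some $J\subsetneq I$ with $\max J<t\le\max I$. Given the labels, $H_J$ and the run through stage $\max I$ are independent of $H_I$. So the probability that this occurs with $H_J$ good is at most $4T^2M^{-3/2}\le1/M$ per query.

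Put $u=QT\ge T^2$. Adding the probability that the instance is not good, the runs differ with probability at most $Q(4T+1)/M+u^{-3}\le6u^{-3}$.

In the censored run $y_t$ is independent of $\ystar_t$, so the expected total squared loss is at least $T/2$. The total loss always lies in $[0,2T]$. Therefore the expected loss in the real run, conditioned on a good instance, is at least $T/2-14Tu^{-3}$.

Let $\bar f\in\CH(\F_T)$ equal the average of $H_I$ on each $I\in\D_T$, with $\bar f(T)=\epsilon\ystar_T$. Given the labels, $\bar f(s)$ has mean $\epsilon\ystar_s$ and variance at most $1/M$. So the expected loss of $W\bar f$ is at most
\[
\frac T2\Big((1-W\epsilon)^2+\frac{W^2}M\Big)\ \le\ \frac T2-\frac{W\epsilon T}2+\frac1{64}.
\]
This loss is non-negative with mean at most $T$, so conditioning on a good instance raises its mean by at most $2Tu^{-3}$. Since $16Tu^{-3}\le\frac12$, the expected regret over good instances is at least $W\epsilon T/2-1$. Some good instance attains this value.

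For the loss $1-\ystar_ty\in[0,2]$, the censored booster has expected loss $T$ and $\bar f$ has expected loss $(1-\epsilon)T$. The same error bounds apply. By linearity, some member of $\F$ is at least as good as $\bar f$.
\end{proof}

\subsection{Linear losses}

For $\alpha\in(0,1]$ and $|v|\le2$, the loss
\begin{equation}\label{eq:quad}
\lambda(a)=\tfrac1{18}(\alpha a-v)^2
\end{equation}
is admissible. Indeed, $|\alpha a-v|\le3$ gives $|\lambda'|\le\frac13$ and $(\lambda')^2\le\alpha^2/9=\lambda''$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\epsilon=\frac1{100}\min\{1/W,\bar R_Q(T)/T\}$. The base learner $\A$ divides its steps into blocks of lengths $1,2,4,\dots$. In a block of length $n$ it runs a new copy of $\B$. It converts each linear loss $g_j$ into \eqref{eq:quad}, with $v=-g_j$ and $\alpha=\min\{1,\sqrt{r(n)/n}\}$.

Consider a good instance. Expanding the square, Lemma~\ref{lem:learner} gives, on every prefix of the block,
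\[
\sum_jg_j(a_j-f(x_j))\ \le\ \frac{9r(n)}\alpha+\frac{\alpha n}2 .
\]
If $r(n)\le n$, this is at most $10\sqrt{nr(n)}$. Otherwise the trivial bound $2n$ gives the same estimate. The first $k$ steps meet only blocks of length at most $k$. Summing a geometric series, the regret is at most
\[
35\sqrt{k\,r(k)}\ \le\ 35\sqrt{\Lambda k}+50\,\epsilon\min\{k,\sqrt{kT}\}.
\]
For $k\le Q$, the definition of the envelope gives $R(k)\ge\frac1T\bar R_Q(T)\min\{k,\sqrt{kT}\}$. So the last term is at most $R(k)/2$.

After $Q$ steps, $\A$ switches to Hedge on $\F$ with a decreasing learning rate, which adds at most $4\sqrt{k\ln|\F|}$ to the regret~\cite[Theorem~2.3]{CBL06}. Since $R$ is non-decreasing, the regret of $\A$ after any number $k$ of steps is at most
\[
\min\big\{2k,\ 39\sqrt{\Lambda k}+R(k)/2\big\}\ \le\ R(k).
\]
Thus $\A$ is a deterministic proper base learner with regret $R$. Within the budget $Q$, each call to $\A$ is one call to $\B$. Lemma~\ref{lem:hide} and \eqref{eq:sizes} complete the proof.
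\end{proof}

\section{Variants of the lower bound}

\subsection{Base learners that fit the actual loss}

Section~5.1 of \cite{BHKL} introduces \emph{greedy} base learners. Such a learner has a step size $\alpha$ and receives an offset $y'_j$ with each example. For the squared loss, with offsets and labels in $[-1,1]$, its guarantee is
\[
\sum_{j=1}^k\tfrac12(y'_j+\alpha a_j-\ystar_j)^2\ \le\ \inf_{f\in\F}\sum_{j=1}^k\tfrac12(y'_j+\alpha f(x_j)-\ystar_j)^2+R(k).
\]
The analysis in \cite[Appendix~A.1]{BHKL} gives regret $O(T/N+\alpha T+R(T)/\alpha)$ against $\CH(\F)$. Suppose that all step sizes in $[\alpha_0,1]$ are available and $R(T)\le T$. The best choice then gives $O(T/N+\alpha_0T+\sqrt{TR(T)})$. The last two terms are both necessary.

\begin{theorem}\label{thm:greedy}
Let $\alpha_0\in(0,1]$. Let $R\ge18\Lambda$ be non-decreasing, with $R(k)/k$ non-increasing and $R(T)\le T$. Consider a booster that makes at most $Q$ calls with extended access, and may choose any step size in $[\alpha_0,1]$ for each copy of a greedy learner. There are a binary class with $\ln|\F|\le\Lambda$, an ERM oracle, deterministic proper greedy learners with regret $R$ for all these step sizes, and a labeled sequence, on which the booster's expected regret under the squared loss against $\CH(\F)$ is at least
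\[
\tfrac1{18}\max\big\{\alpha_0T,\ \sqrt{TR(T)}\big\}-1 .
\]
\end{theorem}

\begin{proof}
The greedy learner is $\B$ run on the losses \eqref{eq:quad} with $v=\ystar_j-y'_j$. Its regret is $9$ times that of $\B$. We show that two values of $\epsilon$ are allowed.

First let $\epsilon=\frac16\sqrt{R(T)/T}$. By Lemma~\ref{lem:learner} and the monotonicity assumptions, the greedy regret is at most
\[
9\Lambda+\frac{R(T)}{2T}\min\{k,T\}\ \le\ R(k).
\]

Next let $\epsilon=\alpha_0/9$. Using $\ln\cosh x\le x^2/2$, we get for every $\alpha\ge\alpha_0$
\[
-\ln\tfrac12\big(e^{-\lambda(1)}+e^{-\lambda(-1)}\big)-\lambda(0)\ =\ \frac{\alpha^2}{18}-\ln\cosh\frac{\alpha v}9\ \ge\ \frac{\alpha^2}{18}-\frac{2\alpha^2}{81}\ \ge\ 2\epsilon^2 .
\]
So \eqref{eq:gap} holds, and the greedy regret is at most $9\Lambda$.

Now apply Lemma~\ref{lem:hide} with $W=1$ and the larger of the two values.
\end{proof}

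For example, let $Q$ be polynomial in $T$. Greedy learners with regret $\tilde O(\sqrt T)$ at every step size can then force regret $\Omega(T^{3/4})$, although the convex hull has minimax regret $\tilde O(\sqrt T)$. With a constant step size, even polylogarithmic base regret can leave the booster with linear regret.

\subsection{Mistake-bounded learners}

An efficient proper agnostic online learner yields both an approximate ERM algorithm and a mistake-bounded learner. The next corollary shows that there is no black-box converse.

\begin{corollary}\label{cor:mistake}
Consider an online classifier that makes at most $Q$ calls to an ERM oracle and to copies of a mistake-bounded learner. There are a binary class with $\ln|\F|\le\Lambda$, an ERM oracle, a deterministic learner that makes at most $18\Lambda$ mistakes on every realizable sequence, and a labeled sequence of length $T$, on which the classifier makes at least $T/18-1$ more mistakes in expectation than the best function in $\F$.
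\end{corollary}

\begin{proof}
Take $\epsilon=1/9$. Run $\B$ on the losses $\frac1{18}(a-\ystar_j)^2$, and output the sign of its prediction. These losses satisfy \eqref{eq:gap}, so the total loss of $\B$ on a realizable sequence is at most $\Lambda$. Each mistake contributes at least $\frac1{18}$. For $y\in\{\pm1\}$, the loss $1-\ystar_ty$ is twice the mistake indicator. The second part of Lemma~\ref{lem:hide} gives the claim.
\end{proof}

\subsection{Where the lower bound stops}

\paragraph{More calls.}
Let $\F$ be binary, and let $\A$ be deterministic with $R(m)<m$. Predict with the sign of $\A$, run on the previous mistakes only, with $g_j=-\ystar_j$. On a realizable sequence each mistake adds at least $1$ to the regret of $\A$, so there are fewer than $m$ mistakes. The construction of \cite{BPS09} turns this learner into $T^{O(m)}$ experts, such that every $f\in\F$ agrees with one of them on the whole sequence. Hedge on the linearized losses then has regret $O(\sqrt{mT\log T})$ against $\CH(\F)$.

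For $R(k)=80\Lambda^{1-\rho}k^\rho$ with fixed $\rho\in(1/2,1)$, we can take $m=O(\Lambda)$. So $\exp(O(\Lambda\log T))$ calls suffice to improve the exponent from $\rho$ to $1/2$, while Theorem~\ref{thm:lower} shows that $\exp(\Omega(\Lambda/\log^2T))$ calls are necessary.

\paragraph{Known examples.}
If $x_1,\dots,x_T$ are revealed in advance, the forecaster of Cesa-Bianchi and Shamir~\cite{CesaBianchiShamir} attains regret $\tilde O(\sqrt{T\ln|\F|})$ with polynomially many ERM queries. The obstacle in Theorem~\ref{thm:lower} therefore comes from the online arrival of the examples.

\section{Conclusions and Future Work}

For real-valued predictions, efficient black-box boosting can reduce the regret of a base learner to its envelope, and in general no further. A small binary class, a proper learner and an exact offline optimizer do not change this. In particular, for regret bounds of the form $AT^\rho$ with $\rho\ge1/2$, the dependence on $R$ in \cite{BHKL} is optimal, both for linear and for greedy base learners.

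Three questions remain. The first is whether the envelope can be attained for vector-valued predictions without a factor depending on the dimension. The second is to close the gap of $\log^3T$ in the logarithm of the number of calls. The third concerns the model: our lower bounds count oracle calls, and it would be interesting to obtain the same separations for an explicit class under a standard cryptographic assumption.

\end{document}
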